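# Finite $\mathcal{ELU}$-to-$\mathcal{EL}$ Approximations: From Exponential to Non-Primitive Recursive Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathcal{EL}$ approximation of an $\mathcal{ELU}$ ontology is an $\mathcal{EL}$ ontology, possibly with fresh symbols, that entails the same $\mathcal{EL}$ subsumptions over the source signature. Haga, Lutz, Marti and Wolter showed that acyclic ontologies, and more generally finitely generating ones, have finite approximations. We ask how large the smallest finite approximation can be. Among all ontologies that have one, its size has no primitive recursive bound, and deciding whether one exists is Ackermann-hard. Both results hold for $\mathcal{EL}$ ontologies extended with a single axiom $\top\sqsubseteq H\sqcup N$. For finitely generating ontologies of size $n$, the worst case is a tower of exponentials of height $2^{2^{\Theta(n)}}$, and recognizing these ontologies is ExpSpace-complete. Terminologies, even cyclic ones, always have a finite approximation, of worst-case size $2^{\Theta(n)}$.

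## 1 Introduction

To reuse an expressive description logic ontology with a tractable reasoner, one would like to translate it into $\mathcal{EL}$ without losing any $\mathcal{EL}$ subsumption. Bötcher et al. [2019] studied such complete approximations for Horn source logics. Haga et al. [2020] took up non-Horn sources, starting with $\mathcal{ELU}$, the extension of $\mathcal{EL}$ with disjunction. They gave an approximation scheme that is finite whenever the source is *finitely generating*. This condition is decidable, covers the acyclic ontologies, and held for all ontologies in their case study.

Their scheme produces very large ontologies, and their condition is only sufficient. This raises two questions. How much of the size is unavoidable? And how hard is it to recognize all ontologies that have a finite approximation? The following variant of their Proposition 2 shows what is involved.

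**Example 1.** The ontology
$$\{\ \top\sqsubseteq H\sqcup N,\quad \exists r.N\sqsubseteq\exists r.(H\sqcap V),\quad V\sqsubseteq\exists s.V\ \}$$
entails $\exists r.\exists s^n.\top\sqsubseteq\exists r.(H\sqcap\exists s^n.\top)$ for every $n$, and no finite approximation captures all these inclusions. Now add $H\sqcap\exists s^\ell.\top\sqsubseteq V$. The ontology still generates infinitely many concepts. But the inclusions with $n\ge\ell$ now follow from $V\sqsubseteq\exists s.V$ and the single consequence $\exists r.\exists s^\ell.\top\sqsubseteq\exists r.(H\sqcap V)$.

Our main result is that a collapse of this kind can happen extraordinarily late. Given a counter machine with resets, we construct an ontology in which it happens exactly if the machine terminates. Every approximation of this ontology is larger than the length of any run. It follows that finite approximations have no primitive recursive size bound, and that their existence is Ackermann-hard to decide. We also determine the worst case for the classes of Haga et al. The lower bounds in the table allow arbitrary fresh concept and role names in the approximation.

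| $\mathcal{ELU}$ ontologies of size $n$ | Smallest finite approximation, worst case |
|---|---|
| terminologies, acyclic or cyclic | $2^{\Theta(n)}$ |
| finitely generating, one role name | tower of height $2^{\Theta(n)}$ |
| finitely generating | tower of height $2^{2^{\Theta(n)}}$ |
| all that have a finite approximation | no primitive recursive bound |

The closest earlier size bound is Proposition 3 of Haga et al. It gives a tower of height $\ell$ for approximations up to a prescribed depth $\ell$, using ontologies that have no finite approximation of unrestricted depth. We reuse its gadget and its counting argument. For the existence problem, Haga et al. leave decidability open. They report an ExpTime lower bound and a 2ExpTime upper bound for a syntactic fragment, due to Lutz et al. [2012], who also used simulations and products to analyze approximations. We know of no stronger lower bound for $\mathcal{ELU}$ in the literature. Decidability itself is not settled here.

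By comparison, finite uniform interpolants in $\mathcal{EL}$ are at most triple exponential [Nikitina and Rudolph, 2014]. Botoeva et al. [2019] proved it undecidable whether an $\mathcal{EL}$ and an $\mathcal{ALC}$ ontology give the same answers to conjunctive queries over given signatures. That problem involves a richer source logic and queries that need not be trees.

The appendices contain the proofs.

## 2 Preliminaries

$\mathcal{EL}$ concepts are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$. $\mathcal{ELU}$ adds $C\sqcup D$. Neither logic has $\bot$. An *ontology* is a finite set of concept inclusions (CIs), with the usual semantics. We write $\mathsf{sig}(\mathcal O)$ for its signature and $\mathsf{sub}(\mathcal O)$ for its set of subconcepts. Its size $\|\mathcal O\|$ counts symbol occurrences, with each name counting one.

We view $\mathcal{EL}$ concepts as trees, and $C|_d$ is $C$ without the nodes of depth greater than $d$. For a word $w=r_1\cdots r_h$, we abbreviate $\exists r_1.\cdots\exists r_h.C$ by $\exists w.C$. Let $\mathsf{tow}(0)=1$ and $\mathsf{tow}(h+1)=2^{\mathsf{tow}(h)}$.

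**Definition 1.** An $\mathcal{EL}$ ontology $\mathcal O_T$ is a *finite approximation* of $\mathcal O$ if, for all $\mathcal{EL}$ concepts $C,D$ over $\mathsf{sig}(\mathcal O)$,
$$\mathcal O\models C\sqsubseteq D\quad\text{iff}\quad\mathcal O_T\models C\sqsubseteq D.$$
We write $\mu(\mathcal O)$ for the least size of such an $\mathcal O_T$, and $\mu(\mathcal O)=\infty$ if there is none.

These are the finite projective approximations of Haga et al.: $\mathcal O_T$ may use fresh symbols.

A consequence $C\sqsubseteq\exists r.G$ of $\mathcal O$, with $C,G$ $\mathcal{EL}$ concepts over $\mathsf{sig}(\mathcal O)$, is *critical* if no top-level conjunct $\exists r.C'$ of $C$ satisfies $\mathcal O\models C'\sqsubseteq G$. Our lower bounds use the following form of the counting argument of Haga et al.

**Lemma 1.** Let $C_i\sqsubseteq\exists r.G_i$, $i\in I$, be critical consequences of $\mathcal O$. Assume that for all distinct $i,j$, at least one of $C_i,C_j$ is not subsumed by $\exists r.(G_i\sqcap G_j)$ w.r.t. $\mathcal O$. Then $\mu(\mathcal O)\ge|I|$.

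Our upper bounds use a single exponential version of their Theorem 7, based on arc consistency [Feder and Vardi, 1998].

**Lemma 2.** For every $\mathcal{ELU}$ ontology $\mathcal O$ of size $n$, there is an $\mathcal{EL}$ ontology $\mathcal B(\mathcal O)$ of size $2^{O(n)}$ such that:

1. every model of $\mathcal O$ becomes a model of $\mathcal B(\mathcal O)$ by interpreting fresh concept names;
2. $\mathcal O\models C\sqsubseteq E$ implies $\mathcal B(\mathcal O)\models C\sqsubseteq E$, for all $\mathcal{EL}$ concepts $C$ over $\mathsf{sig}(\mathcal O)$ and all $\mathcal{EL}$ concepts $E\in\mathsf{sub}(\mathcal O)$.

## 3 Approximating General Ontologies

**Reset Machines.** A *reset machine* $\mathfrak M$ has a finite set of states, an initial state $q_0$, and $k\ge2$ counters. Its transitions have the form $(q,\delta,q')$ with $\delta\in\{-1,0,1,*\}^k$. A transition sets counter $i$ to zero if $\delta_i=*$ and adds $\delta_i$ to it otherwise. It is enabled if no counter becomes negative.

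Runs start in $q_0$ with all counters zero. The machine *terminates* if it has no infinite run. By König's lemma, the lengths of its runs are then bounded. Termination of reset machines is Ackermann-hard, and in particular not primitive recursive [Schnoebelen, 2010]. Hardness is meant under primitive recursive reductions [Schmitz, 2016].

**Theorem 1.** From a reset machine $\mathfrak M$ one can compute in exponential time an ontology $\mathcal O_{\mathfrak M}$ that has two role names, consists of $\mathcal{EL}$ CIs and the CI $\top\sqsubseteq H\sqcup N$, and satisfies:

1. if $\mathfrak M$ has a run of length $n$, then $\mu(\mathcal O_{\mathfrak M})>n$;
2. if $\mathfrak M$ terminates, then $\mu(\mathcal O_{\mathfrak M})<\infty$.

**The Ontology.** We first add residues modulo 3 to the states. A *mode* $v$ consists of a state and values $v(1),\dots,v(k)\in\{0,1,2,*\}$. The initial mode $v_0$ has state $q_0$ and all values $*$. A transition $(q,\delta,q')$ leads from a mode $v$ with state $q$ to the mode $v'$ with state $q'$ and
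$$v'(i)=\begin{cases}* & \text{if }\delta_i=*,\\ (v(i)+\delta_i)\bmod 3&\text{otherwise, reading $*$ as }0.\end{cases}$$
We then write $v\to v'$. Let $\Lambda(*)=\{0\}$, and let $\Lambda(j)=\{m\in\mathbb N: m\equiv j \bmod 3\}$ for $j\ne *$. A vector $\mathbf m\in\mathbb N^k$ *fits* $v$ if $m_i\in\Lambda(v(i))$ for all $i$. Let $\hat v$ be the least such vector. Every run induces a sequence of modes, and its counter vectors fit these modes.

A value of counter $i$ is represented by a path labeled $K_i$ that ends in a *marker* $E_{i,j}$, where $j\in\{0,1,2,*\}$:
$$T_{i,j}(0)=K_i\sqcap E_{i,j},\qquad T_{i,j}(m+1)=K_i\sqcap\exists s.T_{i,j}(m).$$
A counter vector is represented by
$$\Theta_v(\mathbf m)=\sqcap_{i\le k}\ \exists s.T_{i,v(i)}(m_i).$$
There is also a concept name $V_v$ for each mode $v$. Let $W$ be the conjunction of all names $K_i$, $E_{i,j}$ and $V_v$. Let $W_i$ be $W$ without $K_i$ and without the four markers $E_{i,j}$. Figure 1 defines two $\mathcal{EL}$ ontologies.

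$$\begin{array}{lrcll}
\mathcal O_1: & E_{i,j}&\sqsubseteq&T_{i,j}(3)\ \text{ for } j\ne *,\qquad E_{i,*}\sqsubseteq K_i&(1)\\
&V_v&\sqsubseteq&\Theta_v(\hat v)\sqcap\big(\sqcap_{v\to v'}\ \exists s.V_{v'}\big)&(2)\\[2mm]
\mathcal O_2:&K_i&\sqsubseteq&\exists s.(W_i\sqcap\exists s.U)&(3)\\
&E_{i,j}&\sqsubseteq&\exists s.(K_i\sqcap\exists s.(K_i\sqcap\exists s.U))&(4)\\
&U&\sqsubseteq&W\sqcap\exists s.U&(5)\\
&S&\sqsubseteq&\Theta_{v_0}(\mathbf 0)&(6)
\end{array}$$

*Figure 1: The two $\mathcal{EL}$ components of $\mathcal O_{\mathfrak M}$.*

The ontology $\mathcal O_{\mathfrak M}$ consists of $\mathcal O_1$, the guarded CI $H\sqcap A\sqsubseteq D$ for each $A\sqsubseteq D$ in $\mathcal O_2$, and
$$\top\sqsubseteq H\sqcup N,\qquad\exists s.N\sqsubseteq N,\qquad\exists r.(S\sqcap N)\sqsubseteq\exists r.(S\sqcap H\sqcap V_{v_0}).$$
We call the last CI the *trigger*. Let $\mathcal O_*=\mathcal O_1\cup\mathcal O_2$, without guards, and write $C\sqsubseteq_*D$ for $\mathcal O_*\models C\sqsubseteq D$. An $\mathcal{EL}$ concept $G$ is a *$v$-concept* if $\mathcal O_1\models V_v\sqsubseteq G$.

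**Runs and Redundancy.** As in Example 1, every $v_0$-concept $G$ gives a critical consequence $\exists r.(S\sqcap G)\sqsubseteq\exists r.(H\sqcap G)$. What matters is how many of the concepts $S\sqcap G$ are inequivalent w.r.t. $\mathcal O_*$.

A typical $v_0$-concept is a comb. Its spine follows a path of modes, and each spine node carries teeth $T_{i,j}(m)$. The ontology $\mathcal O_1$ controls the lengths of the teeth only modulo 3, apart from resets. Under $\mathcal O_2$, a tooth of length $m$ makes the rest of the spine redundant unless the next spine node has a tooth of length at most $m+1$ for the same counter. Together with the residues, this forces each irredundant spine edge to be a step of $\mathfrak M$, possibly with losses in the counters. The guard $H$ keeps $\mathcal O_2$ from acting on the combs generated by the trigger, where it would erase the residues.

**Lemma 3.** If $\mathfrak M$ has a run of length $n$, then there are $v_0$-concepts $G_0,\dots,G_n$ with $S\sqcap G_t\not\sqsubseteq_*G_{t'}$ for all $t<t'$.

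**Lemma 4.** If all runs of $\mathfrak M$ have length at most $L$, then $S\sqcap G|_{2L+1}\sqsubseteq_*G$ for every $v_0$-concept $G$.

These lemmas yield the two points of Theorem 1, and with them our main result.

**Theorem 2.** The following hold for $\mathcal{ELU}$ ontologies, even for those with two role names whose only disjunction is in a CI $\top\sqsubseteq H\sqcup N$.

1. No primitive recursive function $f$ satisfies $\mu(\mathcal O)\le f(\|\mathcal O\|)$ for all $\mathcal O$ with $\mu(\mathcal O)<\infty$.
2. Deciding whether $\mathcal O$ has a finite approximation is Ackermann-hard.

## 4 Approximating Finitely Generating Ontologies

Following Haga et al., an $\mathcal{EL}$ concept $G$ is *generatable* if $\mathcal O\models E\sqsubseteq G$ for some $\exists r.E$ that occurs on a right-hand side in $\mathcal O$. The ontology is *finitely generating* if there are finitely many generatable concepts up to equivalence. Call a word $w$ generatable if $\exists w.\top$ is. By their Lemma 1, $\mathcal O$ is finitely generating iff it has finitely many generatable words.

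**Theorem 3.** Every finitely generating $\mathcal{ELU}$ ontology $\mathcal O$ of size $n$ satisfies $\mu(\mathcal O)\le\mathsf{tow}(2^{2^{O(n)}})$. If it has only one role name, then $\mu(\mathcal O)\le\mathsf{tow}(2^{O(n)})$.

Conversely, for every $n\ge1$ there are finitely generating $\mathcal{ELU}$ ontologies of size $O(n)$ with two role names and $\mu\ge\mathsf{tow}(2^{2^n})$, and with one role name and $\mu\ge\mathsf{tow}(2^n)$.

**Theorem 4.** Deciding whether an $\mathcal{ELU}$ ontology is finitely generating is ExpSpace-complete. Hardness holds with two role names.

**Generating Long Words.** The difficulty in the lower bounds is that *every* existential restriction on a right-hand side must generate only finitely many words. We cannot use $\bot$ to exclude unintended starting points of a computation. We therefore check the computation from all starting points.

A *succinct automaton* $\mathfrak A$ has state set $\{0,1\}^m$ and initial state $0^m$. It is given by a circuit with binary Boolean gates that computes, for each letter, whether the letter is enabled in the current state and what the next state is. Let $\mathcal L(\mathfrak A)$ be the set of words whose run uses only enabled letters. Let $\mathcal L^\circ(\mathfrak A)$ be the set of words all of whose suffixes are in $\mathcal L(\mathfrak A)$.

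**Lemma 5.** From a succinct automaton $\mathfrak A$ over $\{r\}$ or $\{r,s\}$, one can compute in polynomial time an $\mathcal{ELU}$ ontology $\mathcal O_{\mathfrak A}$ of linear size, with the letters as its role names, such that:

1. the generatable words are exactly those in $\mathcal L^\circ(\mathfrak A)$;
2. if $\mathcal L^\circ(\mathfrak A)$ contains a word of length $h$, then $\mu(\mathcal O_{\mathfrak A})\ge\mathsf{tow}(h)$.

## 5 Approximating Terminologies

A *terminology* is a set of axioms $A\sqsubseteq C$ and $A\equiv C$ whose left-hand sides are pairwise distinct concept names. Cycles are allowed, under the standard semantics.

Haga et al. proved that acyclic terminologies have finite approximations. Their construction ranges over all generatable concepts, of which there can be non-elementarily many. Both acyclicity and this blowup can be avoided.

**Theorem 5.** Every $\mathcal{ELU}$ terminology $\mathcal O$ of size $n$ satisfies $\mu(\mathcal O)\le2^{O(n)}$. For every $n\ge1$, there is an acyclic one of size $O(n)$ with $\mu\ge2^n$.

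The upper bound adapts the gluing argument behind their Theorem 5. The lower bound is a form of the exponential blowup of least common subsumers [Baader et al., 1999].

## 6 Conclusion

The guarantee of Haga et al. for acyclic ontologies extends to all terminologies, with an optimal single exponential bound. For finitely generating ontologies, no scheme can avoid towers of doubly exponential height. Beyond that class, neither the size of finite approximations nor any exact test for their existence can be primitive recursive.

We have no upper bound for the general case. In particular, it remains open whether the existence of a finite $\mathcal{ELU}$-to-$\mathcal{EL}$ approximation is decidable. It would also be interesting to know whether Theorem 2 holds when fresh symbols are forbidden.

## A Proofs for Lemmas 1 and 2

We use the following standard facts [Lutz and Wolter, 2010]. Let $\mathcal O$ be an $\mathcal{EL}$ ontology and $C$ an $\mathcal{EL}$ concept.

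- The *chase* of $C$ with $\mathcal O$ is a tree-shaped model of $\mathcal O$ whose root satisfies exactly the $\mathcal{EL}$ concepts that subsume $C$ w.r.t. $\mathcal O$.
- The finite *canonical model* has a root that satisfies the same $\mathcal{EL}$ concepts. Every instance of $C$ in a model of $\mathcal O$ simulates this root.
- If $\mathcal O\models C\sqsubseteq\exists r.G$ is not critical, this is witnessed by a top-level conjunct of $C$. If it is critical, then some $E\in\mathsf{sub}(\mathcal O)$ satisfies $\mathcal O\models C\sqsubseteq\exists r.E$ and $\mathcal O\models E\sqsubseteq G$. This also holds when $C$ and $G$ use symbols outside $\mathcal O$.

An element of a direct product is simulated by both of its components, and it satisfies every $\mathcal{EL}$ concept that both satisfy.

The *total point* is the one-element interpretation in which every concept name holds and every role is a loop. It satisfies all $\mathcal{ELU}$ concepts and CIs. We often add a new element with edges into a disjoint union of models. The old elements are unaffected, so CIs need to be checked only at the new one.

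**Proof of Lemma 1.** Let $\mathcal O_T$ be a finite approximation. The given consequences are also critical for $\mathcal O_T$. So there are $E_i\in\mathsf{sub}(\mathcal O_T)$ with $\mathcal O_T\models C_i\sqsubseteq\exists r.E_i$ and $\mathcal O_T\models E_i\sqsubseteq G_i$. If $E_i=E_j$, then both $C_i$ and $C_j$ are subsumed by $\exists r.(G_i\sqcap G_j)$ w.r.t. $\mathcal O_T$, and thus w.r.t. $\mathcal O$. Hence the $E_i$ are pairwise distinct. ∎

**Proof of Lemma 2.** The *type* of an element in a model of $\mathcal O$ is the set of concepts in $\mathsf{sub}(\mathcal O)$ that it satisfies. There are at most $2^n$ types. Write $t\to_rt'$ if, for every $\exists r.E\in\mathsf{sub}(\mathcal O)$, $E\in t'$ implies $\exists r.E\in t$.

Take a fresh concept name $Z_t$ for each type $t$. For $\Phi\subseteq\mathsf{sub}(\mathcal O)$, let $\Phi^\sharp$ be the conjunction of all $Z_t$ with $t\cap\Phi=\emptyset$. The ontology $\mathcal B(\mathcal O)$ contains

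- $A\sqsubseteq Z_t$ for all concept names $A\in\mathsf{sig}(\mathcal O)\setminus t$;
- $\exists r.(\sqcap_{t\to_rt'}Z_{t'})\sqsubseteq Z_t$ for all types $t$ and role names $r\in\mathsf{sig}(\mathcal O)$;
- $\{E\}^\sharp\sqsubseteq E$ for all $\mathcal{EL}$ concepts $E\in\mathsf{sub}(\mathcal O)$.

For Point 1, interpret $Z_t$ as the set of elements whose type is not $t$. Then $\Phi^\sharp$ has the same extension as the disjunction $\bigsqcup\Phi$, and all CIs hold.

For Point 2, we show by induction on $C$ that if $\mathcal B(\mathcal O)\not\models C\sqsubseteq Z_t$, then $C$ has an instance of type $t$. The assumption implies that all top-level names of $C$ are in $t$. It also gives, for each top-level conjunct $\exists r.C'$, a type $t'$ with $t\to_rt'$ and $\mathcal B(\mathcal O)\not\models C'\sqsubseteq Z_{t'}$. By induction, $C'$ has an instance of type $t'$. Attach these instances as successors to the root of a tree model whose root has type $t$. No type changes, and the root now satisfies $C$. It follows that
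$$\mathcal O\models C\sqsubseteq\textstyle\bigsqcup\Phi\quad\text{implies}\quad\mathcal B(\mathcal O)\models C\sqsubseteq\Phi^\sharp.\tag{7}$$
Now take $\Phi=\{E\}$. ∎

To show that an ontology containing $\mathcal B(\mathcal O)$ entails all $\mathcal{EL}$ consequences $C\sqsubseteq D$ of $\mathcal O$, we use induction on $D$, for all $C$ at once. Concept names are covered by Lemma 2. Conjunctions and non-critical existential restrictions are covered by the induction hypothesis. Only critical consequences then need an argument.

## B Proof of Theorems 1 and 2

### B.1 Teeth

An *$(i,j)$-tooth* is an $\mathcal{EL}$ concept over $\{s,K_i,E_{i,j}\}$ in which the marker occurs only at depths in $\Lambda(j)$. The chase of $V_v$ with $\mathcal O_1$ shows that every top-level conjunct of a $v$-concept, other than $\top$, has one of three forms:

- $V_v$;
- $\exists s.F$ with $F$ an $(i,v(i))$-tooth;
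- $\exists s.G'$ with $G'$ a $v'$-concept and $v\to v'$.

Conversely, $\Theta_v(\mathbf m)$ is a $v$-concept whenever $\mathbf m$ fits $v$.

In Lemma 6 and in the proof of Lemma 4, we assume that every node of a concept that carries $E_{i,j}$ also carries $K_i$. Adding these labels preserves equivalence w.r.t. $\mathcal O_1$ and commutes with truncation.

A node of an $(i,j)$-tooth $F$ is *inner* if it and all its ancestors carry $K_i$. Let $\mathsf{len}(F)$ be the least depth of an inner node that carries the marker, or $\infty$ if there is none. If $\mathsf{len}(F)\le e<\infty$, then $\mathsf{len}(F)\in\Lambda(j)$ and $F|_e$ is subsumed by $T_{i,j}(\mathsf{len}(F))$.

**Lemma 6.**

- **(a)** $K_i\sqsubseteq_*\exists s.F$ if $F$ uses only $s$ and names from $W$, and has no top-level conjunct $K_i$.
- **(b)** $T_{i,j}(m)\sqsubseteq_*F$ if $F$ is an $(i,j)$-tooth with top-level conjunct $K_i$, $m\in\Lambda(j)$, and $m\le\mathsf{len}(F)$.
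- **(c)** $T_{i,j}(m)\sqsubseteq_*\exists s.F$ if $F$ is an $(i,j')$-tooth with $\mathsf{len}(F)\ge m+2$.
- **(d)** If $T_{i,j}(m)\sqsubseteq_*\exists s.T_{i,j'}(m')$ and $m'\le m+1$, then $m'=m-1$ and $j'=j$.

**Proof.** Point (a) follows from (3) and (5).

By (4) and (5), every instance $y_0$ of $T_{i,j}(m)$ in a model of $\mathcal O_*$ starts an infinite $s$-path $y_0,y_1,\dots$ of instances of $K_i$. On this path, $y_m$ satisfies $E_{i,j}$, and $y_p$ satisfies $W$ for all $p\ge m+3$.

For (b), map the inner nodes of depth $p$ to $y_p$. An inner marker has a depth $p\ge m$ in $\Lambda(j)$, so $p=m$ or $p\ge m+3$, and the marker is matched. For (c), map the inner nodes of depth $p$ to $y_{p+1}$. An inner marker has $p+1\ge m+3$ and is again matched. In both cases, the maximal subtrees with a non-inner root are matched using (a).

For (d), consider the chase of $T_{i,j}(m)$ with $\mathcal O_*$. The successors created by (3) never receive $K_i$. Consider the elements of depth at most $m+2$ that are reached from the root through instances of $K_i$ only. They lie on the original path, or among the first two elements of the paths that (1) and (4) attach to its end. Exactly one of them carries a marker, namely the end of the original path, which has depth $m$ and carries only the marker $E_{i,j}$. A match of $\exists s.T_{i,j'}(m')$ needs such an element with marker $E_{i,j'}$ at depth $m'+1\le m+2$. ∎

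### B.2 Proof of Lemma 3

Let the run have modes $v_0,\dots,v_n$ and counter vectors $\mathbf c^0,\dots,\mathbf c^n$. Put
$$G_t=\Theta_{v_0}(\mathbf c^0)\sqcap\exists s.\big(\Theta_{v_1}(\mathbf c^1)\sqcap\exists s.(\cdots\sqcap\exists s.\Theta_{v_t}(\mathbf c^t)\cdots)\big).$$
These are $v_0$-concepts. Let $t<t'$, and let $x_0,\dots,x_t$ be the spine in the chase of $S\sqcap G_t$ with $\mathcal O_*$. The successors of $x_u$ are $x_{u+1}$, if $u<t$, and roots of chased copies of the teeth $T_{i,v_u(i)}(c^u_i)$. This includes the copies created by (6).

None of these roots satisfies $\Theta_{v_{u+1}}(\mathbf c^{u+1})$. Indeed, $c_i^{u+1}\le c_i^u+1$. By Lemma 6(d), we would have $c_i^{u+1}=c_i^u-1$ and $v_{u+1}(i)=v_u(i)$, but no $\Lambda(j)$ contains two consecutive numbers.

A match of $G_{t'}$ at $x_0$ must therefore map its spine along $x_0,\dots,x_t$. It then has no image for the next spine node. ∎

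### B.3 Proof of Lemma 4

Let $d=2L+1$. By (6), the lemma is the case $t=0$ of the following claim.

**Claim.** Let a run of length $t$ end in mode $v$ with counters $\mathbf c$. Let $\mathbf m\le\mathbf c$ fit $v$, and let $G$ be a $v$-concept. Then $\Theta_v(\mathbf m)\sqcap G|_{d-t}\sqsubseteq_*G$.

We use downward induction on $t\le L$ and derive each top-level conjunct of $G$. A conjunct $V_v$ survives truncation. Note that $m_i\le c_i\le t$ and $d-t-1\ge L$.

*Case 1: a conjunct $\exists s.F$ with $F$ an $(i,v(i))$-tooth.*

- If $F$ has no top-level conjunct $K_i$, then it has no top-level name. Choose $l\neq i$. Lemma 6(a) gives $K_l\sqsubseteq_*F$, and $\Theta_v(\mathbf m)$ implies $\exists s.K_l$.
- If $F$ has that conjunct and $\mathsf{len}(F)\ge m_i$, then $\Theta_v(\mathbf m)\sqsubseteq_*\exists s.F$ by Lemma 6(b).
- Otherwise $\mathsf{len}(F)<m_i\le L$. Then $F|_{d-t-1}\sqsubseteq_*T_{i,v(i)}(\mathsf{len}(F))\sqsubseteq_*F$, again by Lemma 6(b).

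*Case 2: a conjunct $\exists s.G'$ with $G'$ a $v'$-concept, where $v\to v'$ by a transition with effect $\delta$.*

If $V_{v'}$ is a top-level conjunct of $G'$, then $G'|_{d-t-1}\sqsubseteq_*V_{v'}\sqsubseteq_*G'$. So assume that $G'$ has no top-level name.

For each $i$, consider the top-level conjuncts $\exists s.F$ of $G'$ in which $F$ has the top-level conjunct $K_i$. Each such $F$ is an $(i,v'(i))$-tooth. Let $m'_i$ be the minimum of their values $\mathsf{len}(F)$, or $\infty$ if there are none.

If $m'_i\ge m_i+2$ for some $i$, then $T_{i,v(i)}(m_i)\sqsubseteq_*G'$ by Lemma 6(a) and (c). Hence $\Theta_v(\mathbf m)\sqsubseteq_*\exists s.G'$.

Otherwise $m'_i\le m_i+1$ for all $i$, and $\mathbf m'$ fits $v'$. If $\delta_i=*$, then $m'_i=0$. If $\delta_i\ne*$, then $m'_i\equiv m_i+\delta_i\pmod 3$ and $m'_i\le m_i+\delta_i+2$, so
$$0\le m'_i\le m_i+\delta_i\le c_i+\delta_i.$$
The transition is thus enabled at $\mathbf c$. It extends the run to one that ends in $v'$ with counters $\mathbf c'\ge\mathbf m'$. In particular $t+1\le L$, so this subcase does not occur for $t=L$.

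Since $m'_i\le L\le d-t-2$, the concept $G'|_{d-t-1}$ implies $\Theta_{v'}(\mathbf m')$. The induction hypothesis now gives $G'|_{d-t-1}\sqsubseteq_*G'$, as required. ∎

### B.4 Main Proof

Write $\mathcal O$ for $\mathcal O_{\mathfrak M}$. Its size is polynomial in $4^k$ and the size of $\mathfrak M$.

**Point 1 of Theorem 1.** Take $G_0,\dots,G_n$ from Lemma 3. Then
$$\mathcal O\models\exists r.(S\sqcap G_t)\sqsubseteq\exists r.(H\sqcap G_t).$$
Indeed, the given $r$-successor satisfies $H$ or $N$, and in the second case the trigger supplies a suitable one.

This consequence is critical. To see this, chase $S\sqcap G_t$ with $\mathcal O_1$ and make $N$ true everywhere. The result is a model of $\mathcal O$ in which $H$ is empty.

Next, chase $\exists r.(S\sqcap G_t)$ with $\mathcal O_*$ and make $H$ true everywhere. This is a model of $\mathcal O$ in which $N$ is empty. By Lemma 3, its root does not satisfy $\exists r.G_{t'}$ for any $t'>t$. Lemma 1 gives $\mu(\mathcal O)\ge n+1$.

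**Point 2 of Theorem 1.** Let $L$ bound the lengths of runs, and let $d=2L+1$. Let $\mathcal G$ be a finite set of representatives, up to logical equivalence, of the $v_0$-concepts of depth at most $d$.

For $G\in\mathcal G$, let $\mathcal J_G$ be the product of two canonical models: that of $S\sqcap H\sqcap V_{v_0}$ w.r.t. $\mathcal O_1$, and that of $S\sqcap H\sqcap G$ w.r.t. $\mathcal O_*$. Let $p_G$ be its root. Take a fresh concept name $X_p$ for every element $p$ of the disjoint union $\mathcal J$ of all $\mathcal J_G$. The finite ontology $\mathcal O_T$ consists of

- the $\mathcal{EL}$ CIs of $\mathcal O$;
- $\mathcal B(\mathcal O\cup\{\exists r.(S\sqcap G)\sqsubseteq\top: G\in\mathcal G\})$;
- $\exists r.(S\sqcap G)\sqsubseteq\exists r.X_{p_G}$ for $G\in\mathcal G$;
- $X_p\sqsubseteq A$ for $p\in A^{\mathcal J}$, and $X_p\sqsubseteq\exists s.X_{p'}$ for $(p,p')\in s^{\mathcal J}$.

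*Soundness.* Expand a model of $\mathcal O$ as in Lemma 2, and interpret $X_p$ as the set of elements that simulate $p$. Only the third group of CIs needs checking. Let $e$ have an $r$-successor $e'$ in $S\sqcap G$.

If $e'$ is in $N$, the trigger gives $e$ an $r$-successor that simulates the root of the first factor of $\mathcal J_G$. Otherwise, by $\exists s.N\sqsubseteq N$, all elements $s$-reachable from $e'$ are outside $N$, and hence in $H$. They form a model of $\mathcal O_*$, so $e'$ simulates the root of the second factor. In either case, an $r$-successor of $e$ simulates $p_G$.

*Completeness.* We use the induction described at the end of Appendix A. There are two kinds of critical consequences.

*Case 1: $C\sqsubseteq\exists s.G$ is critical.* Consider the CIs of $\mathcal O_1$ and the guarded CIs. Their left-hand sides are conjunctions of names other than $N$. Let $\Gamma$ be the closure of the top-level names of $C$ under these CIs. Let $\Phi$ contain every $F$ such that $\exists s.F$ is a top-level conjunct on the right of one of these CIs whose left-hand names are in $\Gamma$. Then $\mathcal O_T\models C\sqsubseteq\exists s.F$ for all $F\in\Phi$. By the induction hypothesis, it suffices to find $F\in\Phi$ with $\mathcal O\models F\sqsubseteq G$.

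Suppose there is none. Create a new element that satisfies exactly the names in $\Gamma\cup\{N\}$. Give it the total point as an $r$-successor. For each $F$ that is in $\Phi$, or for which $\exists s.F$ is a top-level conjunct of $C$, give it an $s$-successor that satisfies $F$ but not $G$. These exist by our supposition and by criticality. The new element satisfies $C$ and all CIs of $\mathcal O$, but not $\exists s.G$. This is a contradiction.

*Case 2: $C\sqsubseteq\exists r.G$ is critical.* Create a new element $e$ that satisfies all concept names and has the total point as an $s$-successor. It satisfies every CI of $\mathcal O$ except possibly the trigger. For each top-level conjunct $\exists r.C'$ of $C$, give it an $r$-successor in $C'$ and outside $G$. We draw two conclusions.

First,
$$\mathcal O\models S\sqcap H\sqcap V_{v_0}\sqsubseteq G.\tag{8}$$
Otherwise, we could satisfy the trigger at $e$ with one more $r$-successor outside $G$, and $e$ would refute $C\sqsubseteq\exists r.G$.

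Second, some top-level conjunct $\exists r.C'$ of $C$ satisfies $\mathcal O\models C'\sqsubseteq G\sqcup(S\sqcap N)$. Otherwise, we could choose all $r$-successors of $e$ outside $S\sqcap N$ as well, and the trigger would hold vacuously.

This $C'$ has $S$ as a top-level conjunct. If not, take a tree model whose root is in $C'$ and outside $G$, and remove the root from $S$. The result is still a model, because $S$ occurs on right-hand sides only below $\exists r$. Its root is in $C'$, outside $G$ and outside $S\sqcap N$, which is impossible. Together with the trigger and (8), we obtain
$$\mathcal O\models C\sqsubseteq\exists r.(S\sqcap G).\tag{9}$$

We now test (8) in two models of $\mathcal O$. The first is the total point with $N$ made false. It shows that $N$ does not occur in $G$. The second is the chase of $V_{v_0}$ with $\mathcal O_1$, with $N$ true everywhere and $S,H$ true at the root only. The only guarded CI that applies in it is the one from (6), which holds by (2). This model shows that deleting the top-level conjuncts $S$ and $H$ from $G$ leaves a $v_0$-concept $G'$.

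Let $G''\in\mathcal G$ be equivalent to $G'|_d$. By (9) and Lemma 2, $\mathcal O_T\models C\sqsubseteq\exists r.(S\sqcap G'')$. Hence $\mathcal O_T\models C\sqsubseteq\exists r.X_{p_{G''}}$. The roots of both factors of $\mathcal J_{G''}$ satisfy $S\sqcap H\sqcap G'$, the second by Lemma 4. So $p_{G''}$ satisfies $G$, and therefore $\mathcal O_T\models X_{p_{G''}}\sqsubseteq G$. This proves $\mathcal O_T\models C\sqsubseteq\exists r.G$. ∎

**Proof of Theorem 2.** By Theorem 1, $\mathfrak M$ terminates iff $\mu(\mathcal O_{\mathfrak M})<\infty$. This gives Point 2. If a function $f$ as in Point 1 existed, then $\mathfrak M$ would terminate iff it has no run of length $f(\|\mathcal O_{\mathfrak M}\|)$. Exhaustive search would then be a primitive recursive decision procedure for termination. ∎

## C Proof of Theorems 3 and 4

### C.1 Upper Bounds

Let $\|\mathcal O\|=n$. For a word $w$, let $Y_w$ be the set of types of elements that do not satisfy $\exists w.\top$. Then $Y_\varepsilon=\emptyset$. Moreover, a type $t$ is in $Y_{rw}$ iff for every $\exists r.E\in t$ there is a $t'\in Y_w$ with $E\in t'$ and $t\to_rt'$. For the "if" direction, take a tree model whose root has type $t$, and replace the $r$-successors of the root by witnesses for these $t'$.

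A word $w$ is generatable iff, for some $\exists r.E$ on a right-hand side, $E$ belongs to no type in $Y_w$. The generatable words are thus accepted by a finite automaton that reads from right to left and has at most $2^{2^n}$ states. They are also closed under prefixes. So $\mathcal O$ is finitely generating iff no word of length $2^{2^n}$ is generatable. Types are computable in exponential time, and such a word can be guessed letter by letter in exponential space. Savitch's theorem gives the upper bound of Theorem 4.

Now let $\mathcal O$ be finitely generating, and let $h<2^{2^n}$ bound the length of generatable words. It also bounds the depth of generatable concepts. With one role name, the sets $Y_{r^i}$ form an increasing chain that is constant from $i=2^n$ on, so we can take $h<2^n$.

As Haga et al. observe, $G$ is generatable whenever $C\sqsubseteq\exists r.G$ is critical. Suppose it were not. Create a new element that satisfies all concept names. For each $\exists u.E$ that occurs on a right-hand side or as a top-level conjunct of $C$, give it a $u$-successor in $E$, chosen outside $G$ if $u=r$. This element satisfies $C$ and all right-hand sides, but not $\exists r.G$.

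Let $\mathcal O^+$ extend $\mathcal O$ with a tautology $\exists r.G\sqsubseteq\top$ for each role name $r$ of $\mathcal O$ and each $\mathcal{EL}$ concept $G$ over $\mathsf{sig}(\mathcal O)$ of depth at most $h$, up to equivalence. Then $\mathcal B(\mathcal O^+)$ entails all critical consequences, and is therefore an approximation.

The number $a_i$ of such concepts of depth at most $i$ satisfies $a_0\le2^n$ and $a_{i+1}\le2^{n+na_i}$. Choosing representatives without repeated conjuncts, we get $\|\mathcal B(\mathcal O^+)\|\le\mathsf{tow}(O(h+n))$. This proves the upper bounds of Theorem 3.

### C.2 Proof of Lemma 5

We use *auxiliary symbols*: $\mathit{start}$, and $g^0,g^1$ for every gate or input $g$ of the circuit. Each auxiliary symbol $p$ abbreviates $\neg\bar p$, for a concept name $\bar p$.

Let $x_i$ be the inputs. For a letter $a$, let $y_{a,i}$ be the outputs giving the next state, and let $e_a$ be the output saying that $a$ is enabled. For all bits $b,c$, the ontology $\mathcal O_{\mathfrak A}$ contains the CIs on the right below. The left column gives equivalent forms that are easier to read.

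$$\begin{array}{ll}
\mathit{start}\sqsubseteq x_i^0&\overline{x_i^0}\sqsubseteq\overline{\mathit{start}}\\
g_1^b\sqcap g_2^c\sqsubseteq g^{b\circ c}\ \text{ for a gate } g=g_1\circ g_2\quad&\overline{g^{b\circ c}}\sqsubseteq\overline{g_1^b}\sqcup\overline{g_2^c}\\
y_{a,i}^b\sqsubseteq\forall a.x_i^b&\exists a.\overline{x_i^b}\sqsubseteq\overline{y_{a,i}^b}\\
e_a^1\sqsubseteq\exists a.P&\top\sqsubseteq\overline{e_a^1}\sqcup\exists a.P\\
U\sqsubseteq\mathit{start}\sqcup(\sqcap_a\,\exists a.U)&U\sqcap\overline{\mathit{start}}\sqsubseteq\sqcap_a\,\exists a.U
\end{array}$$

It also contains $U\sqsubseteq P$ and $P\sqsubseteq P_1\sqcap\dots\sqcap P_8$, and the gadget of Haga et al.:
$$A\sqsubseteq B_1\sqcup B_2,\qquad\exists r.B_2\sqsubseteq\exists r.(B_1\sqcap U).$$

**Point 1.** We first show by induction on $w\in\mathcal L^\circ(\mathfrak A)$ that $\mathcal O_{\mathfrak A}\models U\sqsubseteq\exists w.P$. This is clear for the empty word. Let $w=aw'$, and consider an instance of $U$. If it satisfies $\mathit{start}$, the first four lines produce a path along the run on $w$ that ends in $P$. Otherwise it has an $a$-successor in $U$, and the induction hypothesis applies to $w'$.

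Conversely, let $w=uv$ with $v\notin\mathcal L(\mathfrak A)$. We build a model. Its elements are all words shorter than $u$, and all words $u'v'$ with $|u'|=|u|$ and $v'\in\mathcal L(\mathfrak A)$. There is an $a$-edge from $z$ to $za$ whenever both are elements. The labels are as follows.

- $U$ holds at the words of length at most $|u|$, and $\mathit{start}$ holds at those of length exactly $|u|$.
- $g^b$ holds at $u'v'$ iff $g$ has value $b$ in the state reached on $v'$. No auxiliary symbol holds at a word shorter than $u$.
- $P,P_1,\dots,P_8$ and $B_1$ hold everywhere, while $A$ and $B_2$ hold nowhere.

All CIs are satisfied. The root satisfies $P$, $U$ and $B_1\sqcap U$, which are all the concepts below an existential restriction on a right-hand side. It does not satisfy $\exists w.\top$. So $w$ is not generatable.

**Point 2.** Let $w=a_1\cdots a_h\in\mathcal L^\circ(\mathfrak A)$, and put $\Omega_0=\{P_1,\dots,P_8\}$. To obtain $\Omega_{i+1}$, split $\Omega_i$ into pairs. For each way of choosing one concept from every pair, include the conjunction of all $\exists a_{h-i}.F$ with $F$ chosen.

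By induction, the members of each $\Omega_i$ are pairwise incomparable w.r.t. the empty ontology. Since $|\Omega_{i+1}|=2^{|\Omega_i|/2}$, we also get $|\Omega_i|\ge4\,\mathsf{tow}(i+1)$.

Every $G\in\Omega_h$ is implied by $\exists w.(P_1\sqcap\dots\sqcap P_8)$, and thus by $U$. Hence
$$\mathcal O_{\mathfrak A}\models\exists r.(A\sqcap G)\sqsubseteq\exists r.(B_1\sqcap G).$$
Consider two models, in both of which all names $\bar p$ hold everywhere. The first is the tree of $A\sqcap G$ with $B_2$ added at the root. It shows that the consequence is critical. The second is the tree of $\exists r.(A\sqcap G)$ with $B_1$ added at the $A$-node. It refutes $\exists r.G'$ for every other $G'\in\Omega_h$. Lemma 1 gives $\mu(\mathcal O_{\mathfrak A})\ge|\Omega_h|\ge\mathsf{tow}(h)$. ∎

### C.3 Lower Bounds

For one role name, take an automaton of size $O(n)$ that counts letters and disables $r$ after $2^n$ of them. Lemma 5 gives the claimed bound.

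**Two letters suffice.** Let $\mathfrak A$ be an automaton over a fixed alphabet $\{\gamma_0,\dots,\gamma_{m-1}\}$, and encode $\gamma_i$ as $s^ir$. Define $\mathfrak A'$ over $\{r,s\}$ as follows. It forbids $s^m$, skips its input up to and including the first $r$, and then runs $\mathfrak A$ on the decoded letters. Its size is linear in that of $\mathfrak A$.

The code of a word in $\mathcal L^\circ(\mathfrak A)$ lies in $\mathcal L^\circ(\mathfrak A')$. Conversely, a word in $\mathcal L^\circ(\mathfrak A')$ has the form $s^j$ or $s^ir\,\mathrm{code}(w)\,s^j$, with $i,j<m$ and $w\in\mathcal L^\circ(\mathfrak A)$. So the encoding preserves finiteness in both directions and does not shorten the longest word. We may therefore use any fixed alphabet.

**Size.** Let $\ell=2^n$. Over $\{0,1,\#\}$, declare the following words forbidden:

1. words of length $\ell+1$ that do not contain exactly one $\#$;
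2. words $z_0\cdots z_{\ell+1}$, with $z_0$ a bit, in which $z_{\ell+1}$ is not the incremented value of $z_0$. That value is $1-z_0$ if all bits between $z_0$ and the next $\#$ are 1, and $z_0$ otherwise;
3. the word $1^\ell$.

An automaton can check that its input has no forbidden prefix using a position counter and constantly many flags. Its circuit has size $O(n)$. Then $\mathcal L^\circ$ is the set of words without forbidden factors.

In such a word, the complete blocks between the symbols $\#$ are consecutive $\ell$-bit numbers, none equal to $2^\ell-1$. So $\mathcal L^\circ$ is finite. It contains the word listing $0,\dots,2^\ell-2$, which has length at least $2^\ell$. Lemma 5 yields a finitely generating ontology of size $O(n)$ with $\mu\ge\mathsf{tow}(2^{2^n})$. This completes the proof of Theorem 3. ∎

**ExpSpace-hardness.** Fix a deterministic Turing machine for an ExpSpace-complete language, whose halting configurations repeat forever. For an input $x$, choose $\ell=2^{\mathrm{poly}(|x|)}$ such that the machine stays within $\ell$ cells and halts in fewer than $2^\ell$ steps.

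Each letter other than $\#$ now consists of a counter bit and the content of a tape cell, including the state if the head is there. Keep conditions 1 and 2, so that the blocks count modulo $2^\ell$. Replace condition 3 by forbidding:

- a letter containing the rejecting state;
- $\#$ followed by a block with counter zero that does not hold the initial configuration;
- a word running from the left neighbor of a cell to the end of the next block, if that block has a non-zero counter and its corresponding cell is not the one prescribed by the transition function.

Forbidden words have length at most $2\ell+3$. A polynomial-size succinct automaton detects forbidden prefixes by storing the first three letters, a position counter and constantly many flags.

If the machine accepts $x$, then repeating its first $2^\ell$ configurations forever produces no forbidden factor, so $\mathcal L^\circ$ is infinite. If it rejects, then a word in $\mathcal L^\circ$ with $2^{\ell+1}$ complete blocks would contain a block with counter zero followed by the entire rejecting computation. So $\mathcal L^\circ$ is finite. Lemma 5 and the closure of ExpSpace under complement complete the proof of Theorem 4. ∎

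## D Proof of Theorem 5

**Upper bound.** Use the notation of Appendix A. For a set $\Psi\subseteq\{E:\exists r.E\in\mathsf{sub}(\mathcal O)\}$, let $\exists r.\Psi=\{\exists r.E:E\in\Psi\}$. Let $\mathcal O_T$ consist of $\mathcal B(\mathcal O)$ and, for all such $r$ and $\Psi$, the CI
$$(\exists r.\Psi)^\sharp\sqsubseteq\exists r.(\Psi^\sharp).$$
It has size $2^{O(n)}$. It is sound because the expansion from Lemma 2 satisfies the new CIs.

For a role name $r$ and an $\mathcal{EL}$ concept $G$, put
$$\Psi_G=\{E:\exists r.E\in\mathsf{sub}(\mathcal O),\ \mathcal O\models E\sqsubseteq G\}.$$

**Claim.** Let $e$ be an element of type $t$ in a model of $\mathcal O$, with $t\cap\exists r.\Psi_G=\emptyset$. Let $e$ satisfy an $\mathcal{EL}$ concept $C$ that has no top-level conjunct $\exists r.C'$ with $\mathcal O\models C'\sqsubseteq G$. Then some element of a model of $\mathcal O$ satisfies $C$ and all concepts in $t$, but not $\exists r.G$.

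To prove the claim, create a new element $e'$ with the same concept names as $e$. For every $\exists u.E$ that is in $t$ or is a top-level conjunct of $C$, give $e'$ a $u$-successor satisfying $E$ in a model of $\mathcal O$. If $u=r$, choose it outside $G$, which the assumptions allow. Then $e'$ satisfies $C$ and all concepts in $t$.

While some axiom $A\equiv F$ has $F$ true and $A$ false at $e'$, add $e'$ to $A$. Concepts that are true at $e'$ stay true. At the end, suppose that $A$ holds at $e'$ and has an axiom with right-hand side $F$. Either $A\in t$, and then $F\in t$, or $A$ was added because of this axiom, which is its only one. In both cases $F$ holds at $e'$. So we have a model of $\mathcal O$, and the claim follows.

We now prove the following by simultaneous induction on the $\mathcal{EL}$ concept $D$, for all $\mathcal{EL}$ concepts $C$ over $\mathsf{sig}(\mathcal O)$ and all $\Phi\subseteq\mathsf{sub}(\mathcal O)$:

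- **(i)** $\mathcal O\models C\sqsubseteq D$ implies $\mathcal O_T\models C\sqsubseteq D$;
- **(ii)** $\mathcal O\models\bigsqcup\Phi\sqsubseteq D$ implies $\mathcal O_T\models\Phi^\sharp\sqsubseteq D$.

Observe that if $\mathcal O\models\bigsqcup\Phi\sqsubseteq\bigsqcup\Phi'$, then $\Phi^\sharp$ contains all conjuncts of $(\Phi')^\sharp$. With Lemma 2, this settles the case where $D$ is a concept name. The cases of $\top$, of conjunctions, and of non-critical consequences in (i) are immediate.

Let $D=\exists r.G$. For a critical consequence in (i), the claim gives $\mathcal O\models C\sqsubseteq\bigsqcup\exists r.\Psi_G$. In (ii), the claim with $C=\top$ gives $\mathcal O\models\bigsqcup\Phi\sqsubseteq\bigsqcup\exists r.\Psi_G$. By (7) and the observation, respectively, $\mathcal O_T$ derives $(\exists r.\Psi_G)^\sharp$ from the left-hand side, and hence $\exists r.(\Psi_G^\sharp)$. The induction hypothesis (ii) gives $\mathcal O_T\models\Psi_G^\sharp\sqsubseteq G$, which finishes both cases.

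**Lower bound.** Consider the acyclic terminology
$$\begin{array}{rcl}
A&\sqsubseteq&\bigsqcup_{i=1}^n\big(\exists r.(P_i\sqcap D_{i-1}\sqcap D'_{i+1})\sqcap\exists r.(Q_i\sqcap D_{i-1}\sqcap D'_{i+1})\big),\\[1mm]
D_i&\sqsubseteq&P_i\sqcap Q_i\sqcap D_{i-1},\\[1mm]
D'_i&\sqsubseteq&P_i\sqcap Q_i\sqcap D'_{i+1},
\end{array}$$
where $1\le i\le n$, and $D_0$ and $D'_{n+1}$ stand for $\top$. It has size $O(n)$.

Let $G$ range over the $2^n$ conjunctions that contain exactly one of $P_i,Q_i$ for each $i$. Each $A\sqsubseteq\exists r.G$ is a critical consequence. Suppose that $G$ and $G'$ differ at $i$. The $i$-th disjunct gives a model in which an instance of $A$ has exactly two successors, one without $Q_i$ and one without $P_i$. So $A$ is not subsumed by $\exists r.(G\sqcap G')$. Lemma 1 gives $\mu\ge2^n$. ∎
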